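# Knowing the neighborhood does not help: Locality of the minimax regret in adversarial partial monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite partial monitoring game, a point-local game is a maximal set of Pareto optimal actions that can be optimal at the same time. We ask what the learner gains from being told, before the first round, a point-local game containing the best action in hindsight. To first order it gains nothing: in every easy or hard game the hint changes the minimax regret by a factor $1+o(1)$. We use this to determine the leading constant of the minimax regret from a single pair of neighboring actions, up to factors depending only on the size $K_{\rm loc}$ of the largest point-local game. With $F$ feedback symbols, the worst constant among point-locally observable games is $\Theta(F\sqrt{K_{\rm loc}})$. In other easy games, one degenerate action can make it exponential in $F$.

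## 1 Introduction

In partial monitoring a learner chooses actions, incurs losses that it does not see, and receives signals related to those losses in a known way. Over $n$ rounds, the minimax regret of a finite game is zero or of order $n^{1/2}$, $n^{2/3}$ or $n$. This classification is due to Cesa-Bianchi et al. (2006), Foster and Rakhlin (2012), Antos et al. (2013), Bartók et al. (2014) and Lattimore and Szepesvári (2018), who settled the degenerate games. The criterion that decides the rate is local, in that it inspects one pair of neighboring actions at a time.

We ask whether the minimax regret itself is local. Suppose the adversary must announce a point-local game that will contain the best action. A game can have any number of these, and combining one policy for each by the usual methods costs at least the order of the regret itself. One might therefore expect the announcement to be valuable. To our knowledge its value has not been studied.

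The closest work concerns point-locally observable games. Bartók (2013) studied regret bounds for these games in terms of $K_{\rm loc}$. Lattimore and Szepesvári (2018) proved an asymptotic bound of order $F\sqrt{nK_{\rm loc}\log K}$, where $K$ is the number of actions, and a lower bound of order $F\sqrt n$ for $K=2$. They also asked whether the supremum norm $V$ of the loss difference estimators is fundamental.

For general easy and hard games, Lattimore and Szepesvári (2019) obtained bounds of order $VK^{3/2}\sqrt{n\log K}$ and $(nKV)^{2/3}\log^{1/3}K$, and later an efficient algorithm (2020). Bounds in terms of alignment constants are known for linear games (Kirschner et al., 2023; Di Gennaro et al., 2025). The general characterizations of Lattimore (2022) and Foster et al. (2022) leave gaps that grow with $n$, so they do not identify the leading constant. With full information, Abernethy et al. (2009) derived lower bounds from sets of tied actions.

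**Contributions**

- We prove that the minimax regret of every easy or hard game is asymptotic to the minimax regret with the least helpful hint (Theorem 1). The proof is an explicit reduction.
- We identify the quantity that should replace $V$: the standard deviation of the best estimator on the boundary between two cells. For every easy or hard game it gives upper and lower bounds on the leading constant whose ratio depends only on $K_{\rm loc}$ (Theorem 2).
- For point-locally observable games we remove the factor $\sqrt{\log K}$ and prove a lower bound that matches in $F$ and $K_{\rm loc}$ jointly (Theorem 3).
- We show that the worst leading constant of an easy game is $2^{\Theta(F)}$ for three actions and $K^{(1/2+o(1))K(F-1)}$ for many (Theorem 4).

**Problem setup.** A game $G=(\mathcal L,\Phi)$ consists of known matrices $\mathcal L\in[0,1]^{K\times E}$ and $\Phi\in[F]^{K\times E}$. The adversary fixes outcomes $i_1,\dots,i_n\in[E]$ in advance. In round $t$ the learner chooses $A_t\in[K]$, possibly using private randomness, and sees only $\Phi_t=\Phi_{A_ti_t}$. With $y_{ta}=\mathcal L_{ai_t}$, the minimax regret is
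$$R_n^*(G)=\min_\pi\max_{i_{1:n}}\max_a\ \mathbb E\sum_{t=1}^n(y_{tA_t}-y_{ta}).$$
In statements about a fixed game as $n\to\infty$, hidden constants may depend on the game.

**Cell decomposition.** Let $\mathcal P$ be the simplex of distributions on $[E]$ and $\ell_a$ the $a$th row of $\mathcal L$. The gap of $a$ at $u\in\mathcal P$ is $r_a(u)=\langle\ell_a,u\rangle-\min_b\langle\ell_b,u\rangle$, and the cell of $a$ is $C_a=\{u:r_a(u)=0\}$. An action is *Pareto optimal* if its cell has dimension $E-1$, and *degenerate* if its cell is nonempty and of smaller dimension.

Let $\mathcal A$ contain one Pareto optimal action for each full-dimensional cell. These cells cover $\mathcal P$. Actions $a,b\in\mathcal A$ are *neighbors* if $C_a\cap C_b$ has dimension $E-2$, and then $\mathcal N_{ab}=\{c\in[K]:C_a\cap C_b\subseteq C_c\}$. A *point-local game* is a maximal set $B\subseteq\mathcal A$ whose cells have a common point. The largest size of such a set is $K_{\rm loc}$.

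**Observability.** An *estimator* for $(a,b)$ is a function $v:[K]\times[F]\to\mathbb R$ with
$$\sum_c v(c,\Phi_{ci})=\ell_{ai}-\ell_{bi}\qquad\text{for all }i\in[E].$$
Write $v_c=v(c,\cdot)$. The estimator is *local* if $v_c=0$ for $c\notin\mathcal N_{ab}$, and *pairwise* if $v_c=0$ for $c\notin\{a,b\}$. A game is *globally observable* if all neighbors have an estimator, and *locally observable* if they have a local one. It is *point-locally observable* if any two Pareto optimal actions with intersecting cells have a pairwise estimator.

We assume that $|\mathcal A|\ge2$, since otherwise the minimax regret is zero. Locally observable games are called *easy*, and the other globally observable games *hard*. We use four published facts.

- **(F1)** $R_n^*(G)=\Theta(n^\alpha)$, with $\alpha=1/2$ for easy games and $\alpha=2/3$ for hard games (Lattimore and Szepesvári, 2019, Theorem 9).
- **(F2)** If $c\in\mathcal N_{ab}$, then $\ell_c$ is a convex combination of $\ell_a$ and $\ell_b$ (Bartók et al., 2014, Lemma 11).
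- **(F3)** If $a\in\mathcal A$ and $r_a(u)>0$, then $r_b(u)<r_a(u)$ for some neighbor $b$ of $a$ (Lattimore and Szepesvári, 2018, Lemma 2).
- **(F4)** If a pairwise estimator exists, then there is one with $\|v\|_\infty\le1+F$ (ibid., Lemma 9).

By (F3) the graph of neighbors is connected. In a globally observable game, summing along paths therefore gives an estimator for every pair in $\mathcal A$.

## 2 Locality theorem

For a point-local game $B$, let $R_n^*(G\mid B)$ be the minimax regret when the adversary is restricted to sequences on which some action of $B$ is optimal in hindsight. The learner knows $B$ and may still use every action.

**Theorem 1.** *For every easy or hard game,*
$$\max_B R_n^*(G\mid B)\ \le\ R_n^*(G)\ \le\ \max_B R_n^*(G\mid B)+O(n^{5\alpha/6}).$$
*In particular, $R_n^*(G)/\max_BR_n^*(G\mid B)\to1$.*

The first inequality is immediate, and the second is proved in Section 3. Because no factor is lost, known bounds keep their constants. For example, the minimax regret of a $k$-armed bandit is at most $\sqrt{2kn}$ (Lattimore and Szepesvári, 2019). Every finite game whose feedback reveals the learner's loss therefore has
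$$R_n^*(G)\le\sqrt{2K_{\rm loc}n}+O(n^{5/12}).$$

To describe the leading constant in general, put $\|v_c\|_u=\big(\sum_iu_i\,v(c,\Phi_{ci})^2\big)^{1/2}$ and define
$$\sigma_G=\sup_{a,b,u}\ \inf_{v\text{ local}}\ \sum_c\|v_c\|_u,\qquad\quad \kappa_G=\sup_{a,b,u}\ \inf_{v}\ \sum_c\sqrt{r_c(u)}\,\|v_c\|_u .$$
The suprema are over neighbors $a,b$ and points $u\in C_a\cap C_b$. The infima are over estimators for $(a,b)$.

**Theorem 2.** *Let $k=K_{\rm loc}$. If $G$ is easy, then*
$$\frac{\sigma_G}{12}\le\liminf_{n\to\infty}\frac{R_n^*(G)}{\sqrt n}\le\limsup_{n\to\infty}\frac{R_n^*(G)}{\sqrt n}\le2k\sqrt{\log k}\;\sigma_G .$$
*If $G$ is hard, then*
$$\frac{\kappa_G^{2/3}}{6}\le\liminf_{n\to\infty}\frac{R_n^*(G)}{n^{2/3}}\le\limsup_{n\to\infty}\frac{R_n^*(G)}{n^{2/3}}\le3(k^2\log k)^{1/3}\kappa_G^{2/3}.$$

The proof is in Appendices A and B. When $K_{\rm loc}=2$, as in every nontrivial game with two outcomes, the bounds match up to universal constants. In general the factor $k$ for easy games is necessary (Exhibit 1).

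**Example.** The spam game has two uninformative actions with losses $(0,1)$ and $(1,0)$, and a third action that reveals the outcome at price $\beta\in(0,1]$. For $\beta<1/2$ we have $\sigma_G=\sqrt{\beta(1-\beta)}$, so the leading constant is of order $\sqrt\beta$. Yet every estimator for a pair of neighbors has supremum norm at least $1/2$, so $V$ does not capture the constant. For $\beta>1/2$ we have $\kappa_G=\sqrt{\beta-1/2}$, and the constant is of order $(\beta-1/2)^{1/3}$.

## 3 Algorithm for globally observable games

Fix an easy or hard game, and let $n$ be large.

**Preprocessing.** For each point-local game $B$, fix a point $u^B$ common to its cells.

**Lemma 1.** *There is an $\varepsilon\in(0,1]$ such that:*

*(a) for every $u\in\mathcal P$, the set $\{a\in\mathcal A:r_a(u)\le2\varepsilon\}$ is contained in a point-local game;*

*(b) $r_b(u^B)\ge2\varepsilon$ for every $B$ and every $b\in\mathcal A\setminus B$.*

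*Proof.* If the cells of $S\subseteq\mathcal A$ have no common point, then the continuous function $\max_{a\in S}r_a$ has a positive minimum on $\mathcal P$. There are finitely many such $S$, which gives (a). The gaps in (b) are positive because $B$ is maximal. ∎

Let $\pi^B$ be a policy attaining $R_n^*(G\mid B)$. We also need a policy $\pi^0$ whose expected regret is at most $C_0t^\alpha$ on every sequence of every length $t$. A minimax policy keeps its guarantee on shorter sequences, as one sees by appending independent outcomes drawn from a point in the cell of the best action. So $\pi^0$ exists by (F1) and the doubling trick.

**Estimating lags.** For a set of rounds $T$, define the *lag* of $a\in\mathcal A$ and the lag of $B$ by
$$g_a(T)=\max_{b\in\mathcal A}\sum_{t\in T}(y_{ta}-y_{tb}),\qquad g_B(T)=\min_{a\in B}g_a(T).$$
Fix $a_0\in\mathcal A$ and, for each $a\in\mathcal A$, an estimator $v^a$ for $(a,a_0)$. Each round will be a *probe* with probability $\gamma$, in which case the action is uniformly random. Put $\hat y_{ta}=(K/\gamma)\,v^a(A_t,\Phi_t)$ in probe rounds and $\hat y_{ta}=0$ otherwise. Then $\hat y_{ta}-\hat y_{tb}$ is unbiased for $y_{ta}-y_{tb}$. Define $\hat g_a$ and $\hat g_B$ by substituting $\hat y$ for $y$.

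> **Algorithm 1 (Audit).** Set $m=\lceil n^{5/6}\rceil$, $\gamma=n^{-7/12}$ and $\delta=3C_0n^\alpha/(\varepsilon m)$.
>
> 1. Label the rounds independently as *probe*, *audit* or *main*, with probabilities $\gamma$, $\delta$ and $1-\gamma-\delta$. Play uniformly at random in probe rounds. The remaining lines assign the other rounds to policies, each of which sees only its own rounds.
> 2. Up to round $m$, use a copy of $\pi^0$.
> 3. Choose a point-local game $B\supseteq\{a:\hat g_a([m])\le\varepsilon m\}$, or an arbitrary one if there is none. Run $\pi^B$ for $m$ simulated rounds, with outcomes drawn independently from $u^B$.
> 4. From round $m+1$, give main rounds to $\pi^B$ and audit rounds to a second copy of $\pi^0$. Stop after the first round $\tau$ with $\hat g_B((m,\tau])\ge\varepsilon m/2$. Put $\tau=n$ if there is no such round.
> 5. After round $\tau$, use a third copy of $\pi^0$.

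**Description.** After a short opening, all actions close to the lead lie in one point-local game, which the learner adopts as its hint. The adversary can falsify this hint. The resulting restart costs up to $C_0n^\alpha$, which may be much more than the minimax regret. But to force a restart, the adversary must let a trailing action gain order $m$ on all of $B$. The audit policy has no memory of the opening, so it collects a fraction $\delta$ of this gain, and that pays for the restart.

**Remark 1.** Falling back on an adversarial policy after a failed test is the method of Bubeck and Slivkins (2012). Auer and Chiang (2016) exploit negative regret for a related purpose. Both papers test whether a bandit is stochastic.

*Proof of Theorem 1.* Fix the outcomes and an optimal action $a^*\in\mathcal A$. Draw the labels and the probe actions in advance. They determine $B$, $\tau$ and the assignment of rounds, so conditionally on them each policy faces a fixed sequence of real outcomes.

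**Step 1: Concentration.** By Bernstein's inequality and a union bound, the following hold with probability at least $1-1/n$, for all intervals $I\subseteq[n]$ and all $a,b\in\mathcal A$.

- (i) The sums of $\hat y_{ta}-\hat y_{tb}$ and of $y_{ta}-y_{tb}$ over $I$ differ by at most $\varepsilon m/8$.
- (ii) The sum of $y_{ta}-y_{tb}$ over the audit rounds of $I$ is within $m^\alpha$ of $\delta$ times its sum over $I$.
- (iii) There are at most $2\gamma n=O(m^\alpha)$ probe rounds and at most $2\delta n=O(m)$ audit rounds.

Indeed, the deviations in (i) are $O(\sqrt{n\log(n)/\gamma})=o(m)$, and those in (ii) are $O(\sqrt{\delta n\log n})=o(m^\alpha)$. The complementary event adds $O(1)$ to the bound. From now on we condition on labels and probe actions satisfying (i)–(iii).

**Step 2: The lags.** Put $I_1=[m]$ and $I_2=(m,\tau]$. By (i), estimated lags on intervals are accurate to within $\varepsilon m/8$. Lemma 1(a), applied to the empirical distribution on $I_1$, shows that line 3 finds a point-local game containing the stated set. Hence
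$$g_b(I_1)\ge\tfrac78\varepsilon m\qquad\text{for all }b\in\mathcal A\setminus B.$$
One round changes a lag by at most one, so the stopping rule gives
$$g_B(I_2)\le\tfrac58\varepsilon m+1,\qquad\text{and}\qquad g_B(I_2)\ge\tfrac38\varepsilon m\ \text{ if }\tau<n. \tag{1}$$
Considering the cases $a^*\in B$ and $a^*\notin B$ separately, we obtain
$$g_B(I_2)\le g_{a^*}(I_1)+g_{a^*}(I_2). \tag{2}$$
Let $T$ and $T'$ be the main and audit rounds of $I_2$. By (ii) and (iii), for all $a\in\mathcal A$,
$$g_a(T)=(1-\delta)g_a(I_2)+O(m^\alpha),\qquad g_a(T')=\delta g_a(I_2)+O(m^\alpha). \tag{3}$$
In particular, $g_B(T)<\varepsilon m$.

**Step 3: The local policy.** Choose $a\in B$ with $g_a(T)=g_B(T)$. The policy $\pi^B$ faces $m$ draws from $u^B$, followed by the outcomes of $T$. For the analysis, extend this sequence to length $n$ by further independent draws from $u^B$.

By Lemma 1(b) and Hoeffding's inequality, with probability at least $1-1/n$ every $b\in\mathcal A\setminus B$ loses at least $\varepsilon m$ more than $a$ on the random draws. Since $g_a(T)<\varepsilon m$, some action of $B$ is then optimal on the extended sequence. The expected regret of $\pi^B$ against $a$ on that sequence is therefore at most $R_n^*(G\mid B)+2$.

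Each random draw contributes nonnegative expected regret against $a$, because $u^B\in C_a$. So the same bound holds on $T$ alone. The expected regret against $a^*$ on $T$ is thus at most
$$R_n^*(G\mid B)+2+g_B(T)-g_{a^*}(T).$$

**Step 4: Paying for the restart.** The expected regrets of the three copies of $\pi^0$ against $a^*$ are at most
$$O(m^\alpha)-g_{a^*}(I_1),\qquad O(m^\alpha)-g_{a^*}(T'),\qquad C_0n^\alpha\mathbb 1\{\tau<n\}.$$
The probes cost $O(m^\alpha)$. Adding these to Step 3 and using (3), the total is at most
$$R_n^*(G\mid B)+\big[g_B(I_2)-g_{a^*}(I_1)-g_{a^*}(I_2)\big]+\big[C_0n^\alpha\mathbb 1\{\tau<n\}-\delta g_B(I_2)\big]+O(m^\alpha).$$
The first bracket is nonpositive by (2). The second is nonpositive by (1) and the choice of $\delta$. ∎

## 4 Point-locally observable and degenerate games

We now ask how large the leading constant of an easy game can be.

**Theorem 3.** *Every point-locally observable game satisfies*
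$$R_n^*(G)\le6(F+1)\sqrt{K_{\rm loc}n}+O(n^{5/12}).$$
*For all $k,F\ge2$ there is a point-locally observable game with $K_{\rm loc}=k$ and $R_n^*(G)\ge(F-1)\sqrt{kn}/32$ for all $n\ge k(F-1)^2$.*

The proof is in Appendix C. For any easy game without degenerate or duplicate actions, (F4) gives $\sigma_G\le2(F+1)$, so the constant remains at most linear in $F$. Degenerate actions change this. Let $\Gamma(K,F)$ be the supremum of $\limsup_nR_n^*(G)/\sqrt n$ over easy games with $K$ actions and $F$ symbols. The bounds of Lattimore and Szepesvári (2018) give $\Gamma(2,F)=\Theta(F)$.

**Theorem 4.** *As $F\to\infty$, $\Gamma(3,F)=2^{\Theta(F)}$. As $K\to\infty$, uniformly in $F\ge2$,*
$$\Gamma(K,F)=K^{(1/2+o(1))K(F-1)}.$$
*The lower bounds hold for games with two Pareto optimal actions and losses in $\{0,\frac12,1\}$.*

The proof is in Appendix D. Lattimore and Szepesvári (2019) showed that $V\le E^{1/2}(1+K)^{E/2}$ and expected an exponential dependence on $E$ to be unavoidable. Our games for large $K$ have $E=(K-1)(F-1)+1$, so their exponent is attained by the minimax regret itself.

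## 5 Summary and open problems

To first order, an easy or hard game is exactly as difficult as it would be with its least helpful point-local hint. Up to factors depending on $K_{\rm loc}$, it is as difficult as one pair of neighbors.

We do not know the true order of the error in Theorem 1, which might be polylogarithmic. Its constant cannot be bounded in terms of $K$, $E$ and $F$ (Exhibit 2). We also do not know whether the logarithms in Theorem 2 are needed. Finally, the local policies behind Theorems 2 and 3 come from minimax duality, and it would be useful to have efficient ones with the same guarantees.

## A Upper bounds for Theorem 2

By Theorem 1 it suffices to bound $R_n^*(G\mid B)$ for a fixed $B$. There are finitely many deterministic policies and outcome sequences. By von Neumann's minimax theorem, it therefore suffices to bound the Bayesian regret for an arbitrary known prior under which the optimal action $a^*$ lies in $B$.

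The framework is that of Russo and Van Roy (2016). The square-root potential and the idea of moving mass toward the root of a tree are taken from Lattimore and Szepesvári (2019). Di Gennaro et al. (2025) also mix one exploration distribution per comparator.

**Step 1: Information.** We suppress the round index and condition on the past. Let $\mu_b$ be the probability that $a^*=b$, let $u$ be the law of the next outcome, and let $u^b$ be its law given $a^*=b$. Put $u^b=u$ if $\mu_b=0$. Let $S_c$ be the matrix with $(S_c)_{fi}=\mathbb 1\{\Phi_{ci}=f\}$. If the learner samples from $p$, define
$$H_{bc}=\big\|\sqrt{S_cu^b}-\sqrt{S_cu}\big\|_2\le\sqrt2,\qquad J_b=\sum_cp_cH_{bc}^2,$$
and put $\mathcal I=\sum_b\mu_bJ_b$ and $\mathcal J=\sum_b\sqrt{\mu_b}\,J_b$. Then
$$\mathbb E\sum_{t=1}^n\mathcal I\le\log k,\qquad\mathbb E\sum_{t=1}^n\mathcal J\le2\sqrt k. \tag{4}$$
The first bound holds because $H_{bc}^2\le{\rm KL}(S_cu^b,S_cu)$, so $\mathcal I$ is at most the information gained about $a^*$ in the round. For the second, Bayes' rule shows that the next value of $\sqrt{\mu_b}$ has expectation $\sqrt{\mu_b}(1-J_b/2)$. The sum telescopes, and initially $\sum_b\sqrt{\mu_b}\le\sqrt k$.

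For distributions $P,Q$ we have, coordinatewise,
$$P-Q=(\sqrt P+\sqrt Q)(\sqrt P-\sqrt Q)=2\sqrt Q(\sqrt P-\sqrt Q)+(\sqrt P-\sqrt Q)^2 .$$
By Cauchy–Schwarz, any estimator $v$ for $(a,a')$ therefore satisfies
$$|\langle\ell_a-\ell_{a'},u^b-u\rangle|\le\sum_c\min\Big\{2\|v_c\|_\infty H_{bc},\ \ 2\|v_c\|_uH_{bc}+\|v_c\|_\infty H_{bc}^2\Big\}. \tag{5}$$

**Step 2: A tree of estimators.** Fix $\lambda>\sigma_G$ in the easy case and $\lambda>\kappa_G$ in the hard case. Call an estimator *good* at $(u,\theta)\in\mathcal P\times[0,1]$ if

- in the easy case, it is local and $\sum_c\|v_c\|_u<\lambda$;
- in the hard case, $\sum_c\sqrt{r_c(u)+\theta}\,\|v_c\|_u<\lambda$.

For fixed $v$ this is an open condition. For neighbors $a,b$, finitely many estimators thus cover the compact set $(C_a\cap C_b)\times\{0\}$. This set is the intersection of the nested compact sets $\{u:r_a(u),r_b(u)\le\theta\}\times[0,\theta]$, so the same estimators cover one of those. Hence there are a $\theta\in(0,\varepsilon]$ and a finite family of estimators with the following property: whenever two neighbors have gaps at most $\theta$ at $u$, the family contains an estimator for them that is good at $(u,\theta)$. Below, $C$ denotes constants depending only on $G$ and $\lambda$.

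For every $u$, the graph of neighbors has a rooted spanning tree in which no parent has a larger gap than its child. This follows from (F3) when the gaps of the actions in $\mathcal A$ are distinct. Such $u$ are dense and there are finitely many trees, so the general case follows by taking a limit.

Let $o$ be the root, write $r_c=r_c(u)$, and put $U=\{b\in\mathcal A:r_b\le\theta\}$. Then $r_o=0$, and $U$ spans a subtree containing $o$. By Lemma 1(a), this subtree has at most $k-1$ edges. Choose a good estimator $v^e$ from the finite family for each of these edges. For $b\in U$, put
$$s_{bc}=\sum_{e\text{ on the path from }b\text{ to }o}\|v_c^e\|_u,\qquad s_c=\sum_e\|v^e_c\|_u,\qquad\bar s_c=\sum_{b\in U}\mu_bs_{bc}.$$
Let $Z_b$ be the set of $c$ with $v^e_c\ne0$ for some $e$ on that path. For $b\notin U$, let $Z_b=[K]$.

**Step 3: The regret in one round.** Since $\sum_b\mu_bu^b=u$, the conditional expected regret is
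$$\Delta=\sum_cp_cr_c-\sum_b\mu_br_b+\sum_b\mu_b\langle\ell_o-\ell_b,u^b-u\rangle .$$
For $b\in U$, apply the second bound in (5) to each edge of its path. For $b\notin U$, apply the first bound to a fixed estimator for $(o,b)$, which gives
$$\langle\ell_o-\ell_b,u^b-u\rangle\le C\sum_cH_{bc}\le\theta/2+C'\sum_cH_{bc}^2.$$
By Cauchy–Schwarz and $s_{bc}\le s_c$,
$$\Delta\le\underbrace{\sum_cp_cr_c-\sum_{b\in U}\mu_br_b-\frac\theta2\sum_{b\notin U}\mu_b}_{\rm(A)}\ +\ \underbrace{2\sqrt{\mathcal I\sum_{c:\bar s_c>0}\frac{s_c\bar s_c}{p_c}}}_{\rm(B)}\ +\ \underbrace{C\sum_b\mu_b\sum_{c\in Z_b}H_{bc}^2}_{\rm(C)} .$$

**Step 4: Easy games.** We play $p=\sum_b\mu_bp^b$, with $p^b$ defined as follows.

For $b\in U$, give each action $c$ mass $s_{bc}/(k\lambda)$. This uses mass at most $(k-1)/k$. Spread the rest uniformly over $Z_b\cup\{o\}$. By (F2) and the choice of tree, every action in this set has gap at most $r_b$. For $b\notin U$, spread mass $\theta/2$ uniformly over $[K]$ and give the rest to $o$.

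These choices ensure that ${\rm(A)}\le0$. Since $p_c\ge\bar s_c/(k\lambda)$ and $\sum_cs_c\le k\lambda$, we have ${\rm(B)}\le2k\lambda\sqrt{\mathcal I}$. Finally, $p_c\ge\mu_b/C$ for $c\in Z_b$, so
$${\rm(C)}\le C\sum_b\min\{\mu_b,J_b\}\le C\big(n^{-2/3}+n^{1/3}\mathcal J\big),$$
where the last step separates the terms with $\mu_b\le n^{-2/3}$ from the others. Summing over rounds and using (4) and Cauchy–Schwarz,
$$R_n^*(G\mid B)\le2k\lambda\sqrt{n\log k}+O(n^{1/3}).$$

**Step 5: Hard games.** Let $\eta=(k^2\lambda^2\log(k)/n)^{1/3}$. Give each action $c$ mass
$$\frac{\eta s_c}{k\lambda\sqrt{r_c+\theta}}+\frac1{\sqrt n},$$
and add the remaining mass to $o$. This is possible for large $n$ because $s_c\le C$. Since $\sum_cs_c\sqrt{r_c+\theta}\le k\lambda$ and $\bar s_c\le s_c$,
$${\rm(A)}\le\eta+K/\sqrt n,\qquad{\rm(B)}\le2k\lambda\sqrt{\mathcal I/\eta},\qquad{\rm(C)}\le C\sqrt n\,\mathcal I .$$
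By (4),
$$R_n^*(G\mid B)\le3(k^2\lambda^2\log k)^{1/3}n^{2/3}+O(\sqrt n).$$
In both cases, apply Theorem 1, take the limit superior in $n$, and then let $\lambda$ decrease to $\sigma_G$ or $\kappa_G$. ∎

## B Lower bounds for Theorem 2

**Step 1: Choosing the alternatives.** Fix neighbors $a,b$. On $C_a\cap C_b$, both $r_c(u)$ and $\|v_c\|_u^2$ are linear and nonnegative. The infima defining $\sigma_G$ and $\kappa_G$ are therefore concave and nonnegative in $u$, so their suprema are approached in the relative interior of $C_a\cap C_b$.

Fix $u$ in this relative interior, and let $\xi$ be the value of the relevant infimum. All coordinates of $u$ are positive, since the hyperplane separating two full-dimensional cells cannot contain a facet of $\mathcal P$. Moreover, $r_c(u)=0$ exactly when $c\in\mathcal N_{ab}$.

In the easy case let $Z=\mathcal N_{ab}$ and $w_c=1$. In the hard case let $Z=[K]$ and $w_c=\sqrt{r_c(u)}$. The function
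$$q(z)=\inf\Big\{\sum_{c\in Z}w_c\|v_c\|_u:\ \sum_{c\in Z}S_c^\top v_c=z\Big\}$$
is a seminorm on the subspace where it is finite, and $q(\ell_a-\ell_b)=\xi$. By Hahn–Banach there is an $h\in\mathbb R^E$ with $\langle h,\ell_a-\ell_b\rangle=\xi$ and $\langle h,z\rangle\le q(z)$ for all $z$. For $c\in Z$, take $z=S_c^\top v_c$ with $v_c=S_ch/S_cu$, omitting symbols that never occur. This gives
$$\chi_c^2:=\sum_f\frac{(S_ch)_f^2}{(S_cu)_f}\le w_c^2 .$$
Replacing $h$ by $h-\langle\mathbf 1,h\rangle u$ preserves $\langle h,\ell_a-\ell_b\rangle$ and does not increase any $\chi_c^2$. So we may assume that $\langle\mathbf 1,h\rangle=0$.

Write $R=R_n^*(G)$. Let $N=n$ in the easy case and $N=R$ in the hard case, and put $x=1/\sqrt{8N}$. By (F1), $x\to0$, so $u^\pm=u\pm xh$ lie in $\mathcal P$ for large $n$.

**Step 2: The relative entropy.** Run a minimax policy on independent outcomes from $u^\pm$. Let $\mathbb P^\pm$ be the law of the actions and feedback, and $N_c$ the number of plays of $c$. Then
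$$\sum_c\mathbb E^\pm[N_c]\,r_c(u^\pm)\le R. \tag{6}$$
By continuity of the gaps, $\sum_c\mathbb E^+[N_c]r_c(u)\le(1+o(1))R$. In the easy case, actions outside $Z$ are therefore played $o(n)$ times in expectation. In both cases, the chain rule and the bound ${\rm KL}\le\chi^2$ give
$${\rm KL}(\mathbb P^+,\mathbb P^-)\le(4+o(1))x^2\sum_c\mathbb E^+[N_c]\chi_c^2\le(4+o(1))x^2N=\tfrac12+o(1).$$
By Pinsker's inequality, the total variation distance is at most $\frac12+o(1)$.

**Step 3: The regret.** For every action $c$,
$$r_c(u^+)+r_c(u^-)\ge\langle\ell_c-\ell_b,u^+\rangle+\langle\ell_c-\ell_a,u^-\rangle=2r_c(u)+x\xi\ge x\xi .$$
Adding the two inequalities in (6),
$$2R\ge x\xi\sum_{t=1}^n\sum_c\min\{\mathbb P^+(A_t=c),\mathbb P^-(A_t=c)\}\ge\big(\tfrac12-o(1)\big)nx\xi .$$
Thus $R\ge(1-o(1))\,n\xi/\sqrt{128N}$. Both lower bounds follow, since $\sqrt{128}<12$ and $128^{1/3}<6$. ∎

## C Proof of Theorem 3

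**Upper bound.** Use the notation of Appendix A and play $p=\mu$. Any two actions of $B$ have a pairwise estimator. By (F4) and (5),
$$\Delta=\sum_{a,b}\mu_a\mu_b\langle\ell_a-\ell_b,u^b-u\rangle\le2(F+1)\Big(\sum_{a,b}\mu_a\mu_bH_{ba}+\sum_b\mu_bH_{bb}\Big).$$
Here $\mathcal J=\sum_{a,b}\mu_a\sqrt{\mu_b}\,H_{ba}^2$. By Cauchy–Schwarz, the two sums in parentheses are at most
$$\Big(\mathcal J\sum_b\mu_b^{3/2}\Big)^{1/2}\le\sqrt{\mathcal J}\qquad\text{and}\qquad\Big(\mathcal J\sum_b\mu_b^{1/2}\Big)^{1/2}\le k^{1/4}\sqrt{\mathcal J}.$$
By (4), $R_n^*(G\mid B)\le4(F+1)\sqrt{2kn}$ for every $n$. Theorem 1 completes the proof.

**Lower bound.** The construction combines the two-action game of Lattimore and Szepesvári (2018, Appendix E) with noise common to all actions, as in Gerchinovitz and Lattimore (2016). The averaging argument is that of Auer et al. (2002).

The actions are $[k]$. The outcomes are the pairs $(z,0)$ with $z\in[F]$ and the pairs $(z,j)$ with $z\in[F-1]$ and $j\in[k]$. On outcome $(z,j)$, action $a$ has loss $1-\mathbb 1\{j=a\}$ and feedback $z+\mathbb 1\{j=a\}$. Then $\ell_{ai}-\ell_{bi}=\Phi_{bi}-\Phi_{ai}$, so all pairs have pairwise estimators. All actions are Pareto optimal and they tie when $j=0$, so $K_{\rm loc}=k$.

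Let $x=\frac18\sqrt{k/n}$, so that $(F-1)x\le1/2$. Environment $j\in[k]$ draws outcomes independently. It gives probability $x$ to each $(z,j)$ and divides the rest equally between $(1,0)$ and $(F,0)$.

Every action other than $j$ has gap $(F-1)x$ and a feedback law $Q$ that does not depend on $j$. The feedback law $Q'$ of action $j$ is obtained from $Q$ by moving mass $x$ from symbol $1$ to symbol $F$. Both symbols have probability at least $1/4$ under $Q'$, so ${\rm KL}(Q,Q')\le8x^2$.

Let $\mathbb E_0$ refer to the interaction in which every action has feedback law $Q$. By the chain rule and the inequalities of Pinsker and Jensen,
$$\frac1k\sum_j\mathbb E_j[N_j]\le\frac1k\sum_j\Big(\mathbb E_0[N_j]+2nx\sqrt{\mathbb E_0[N_j]}\Big)\le\frac nk+2nx\sqrt{\frac nk}\le\frac{3n}4 . \tag{7}$$
In some environment the regret is therefore at least $(F-1)xn/4=(F-1)\sqrt{kn}/32$. ∎

## D Proof of Theorem 4

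**Step 1: Upper bound.** A local estimator solves a consistent linear system with a $0/1$ matrix and right-hand side in $[-1,1]^E$. Each row has at most $K$ ones. The columns belonging to any one action sum to $\mathbf 1$, so the rank $\rho$ is at most $K(F-1)+1$.

Solve the system using a nonsingular $\rho\times\rho$ submatrix, setting the other variables to zero. The determinant is a nonzero integer, and by Hadamard's inequality the cofactors are at most $K^{(\rho-1)/2}$ in absolute value. Hence $\|v\|_\infty\le\rho K^{(\rho-1)/2}$ and $\sigma_G\le K^2F\,K^{K(F-1)/2}$. Theorem 2 gives both upper bounds.

**Step 2: A family of games.** Number the symbols $0,\dots,F-1$. The outcomes will be tuples $(f_1,\dots,f_K)$ of symbols, and action $c$ observes $f_c$. The zero tuple is an outcome, and exactly one other outcome is called *spam*. The losses are $\ell_1=\mathbb 1\{\text{spam}\}$, $\ell_2=1-\ell_1$ and $\ell_c=1/2$ for $c\ge3$.

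The only neighbors are $1$ and $2$. Their cells meet where spam has probability $1/2$, and $\mathcal N_{12}=[K]$. A function $v$ is an estimator for $(1,2)$ exactly when $\sum_cv(c,0)=-1$ and the numbers $x(c,f)=(v(c,f)-v(c,0))/2$ satisfy
$$\sum_cx(c,f_c)=\mathbb 1\{(f_1,\dots,f_K)\text{ is spam}\}\qquad\text{for every outcome.} \tag{8}$$

Suppose that (8) is solvable and forces $|x(c,f)|=X$, where action $c$ observes $f$ on some outcome $i$. Then the game is easy. Choose $u\in C_1\cap C_2$ giving mass at least $1/4$ to each of $i$ and the zero tuple. Every estimator satisfies
$$\|v_c\|_u^2\ge\tfrac14\big(v(c,0)^2+v(c,f)^2\big)\ge X^2/2.$$
Theorem 2 then gives $\liminf_nR_n^*(G)/\sqrt n\ge X/17$.

**Step 3: Three actions.** Let spam be $(1,0,0)$. For $f=1,\dots,F-2$, add the outcomes
$$(f,f,0),\qquad(f,0,f),\qquad(f+1,f,f).$$
Then (8) says that $x(1,1)=1$, $x(2,f)=x(3,f)=-x(1,f)$ and $x(1,f+1)=2x(1,f)$. So $X=2^{F-2}$.

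**Step 4: Many actions.** Alon and Vu (1997) proved that the largest absolute value of an entry in the inverse of an invertible $0/1$ matrix of order $d$ is $d^{(1/2+o(1))d}$. Let $W$ be an extremal matrix of order $K-1$, with extremal entry $\omega=|(W^{-1})_{ij}|$.

Put $c_0=K$. For $f=1,\dots,F-1$, assign the columns of $W$ to the actions other than $c_{f-1}$, and let $c_f$ be the action assigned to column $i$. Add one outcome for each row of $W$, as follows.

- An action assigned to a column observes $f$ if its entry in that row is one, and $0$ otherwise.
- Action $c_{f-1}$ observes $f-1$ in row $j$, and $0$ in the other rows.

Spam is the outcome for row $j$ with $f=1$.

Let $x_f$ list the values $x(c,f)$ in column order. Then (8) reads
$$Wx_1=e_j,\qquad Wx_f=-x(c_{f-1},f-1)\,e_j\quad(f\ge2).$$
These equations are solvable in turn, and they force $|x(c_f,f)|=\omega^f$. Hence $X=\omega^{F-1}=K^{(1/2+o(1))K(F-1)}$. ∎

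## E Gallery

**Exhibit 1 (The factor $K_{\rm loc}$ is needed).** Let $k\ge4$ be even, and let $z_1,\dots,z_k$ be equally spaced unit vectors in the plane, including $\pm e_1$. The outcomes are $x\in\{\pm1\}^2$ and are revealed by every action. Action $a$ has loss $1/2+\langle z_a,x\rangle/4$.

All cells meet at the uniform distribution, so $K_{\rm loc}=k$. Only consecutive actions are neighbors, so $\sigma_G\le3/k$. On uniformly random outcomes, every policy has expected regret at least $\frac14\mathbb E|\sum_tx_{t1}|\sim\sqrt{n/(8\pi)}$. The leading constant is therefore at least $k\sigma_G/16$.

**Exhibit 2 (Locality can begin arbitrarily late).** Fix $n\ge k\ge2$, and take the game and the value of $x$ from Appendix C with two symbols. Add an action $0$ with loss $1-x/12-\frac23\mathbb 1\{j\ne0\}$. It observes $z$ when $j=0$, and a third symbol otherwise.

An action $a\in[k]$ can now be optimal only if $\mathbb P(j=a)>\frac23\mathbb P(j\ne0)$. The cells of these actions are thus disjoint, and $K_{\rm loc}=2$. The feedback of action $0$ determines $z$ and $\mathbb 1\{j\ne0\}$, so the game is point-locally observable. By Appendix C, $R_n^*(G\mid B)\le32\sqrt n$ for every $B$.

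On the other hand, action $0$ has gap $x/4$ and the same feedback law in every environment $j$. If it is given that law under $\mathbb E_0$ as well, then (7) still holds, and $R_n^*(G)\ge\sqrt{kn}/128$. Taking $k$ large and then $n$ arbitrary shows that the constant in Theorem 1 cannot depend on $K$, $E$ and $F$ alone.

**Exhibit 3 (Locality can fail in hopeless games).** Take outcomes $\{0,1\}$, actions $\{0,1/k,\dots,1\}$, squared loss and no feedback. The two constant sequences show that $R_n^*(G)\ge n/4$. The point-local games are pairs of consecutive actions, and always playing one member of the pair gives $R_n^*(G\mid B)\le2n/k$. So global observability cannot be dropped from Theorem 1.
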